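\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{cleveref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Mm}{\mathcal M}
\newcommand{\ee}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}[1]{\mathbf 1_{\{#1\}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Asymptotically exact Gaussian confidence radii under a known covariance bound, on the line at high confidence and in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

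\begin{document}
\maketitle

\begin{abstract}\noindent
We study confidence sets of fixed size for the mean of $n$ i.i.d.\ observations, required to be valid for every distribution whose covariance is at most a known matrix. The central limit theorem does not hold uniformly over this class. Nevertheless, we prove that the smallest possible radius is asymptotic to the one for Gaussian data, as $n\to\infty$ with the dimension and the error level $\delta$ fixed, in two cases: on the real line, for all $\delta$ below an absolute constant, and for any given $\delta$, in all sufficiently high dimensions. The optimal sets are centred at explicit randomised estimators. We also prove that, on the real line and at every level, no confidence set obtained by round-wise betting with e-variables can guarantee the Gaussian width. The thresholds on the level and on the dimension are not computed.
\end{abstract}

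\section{Introduction}\label{sec:intro}
For $n$ Gaussian observations of unit variance, the best confidence interval for the mean has half-width $z_{\delta/2}/\sqrt n$, where $z_{\delta/2}$ is the upper $\delta/2$ quantile of the standard normal law. Suppose now that we only know that the variance is at most one. The Gaussian interval is then no longer valid, however large $n$ is. For each $n$, there are distributions that force an interval centred at the sample mean to have half-width of order $1/\sqrt{n\delta}$ \citep{catoni2012}. A better centre removes most of this loss. This paper asks whether it can remove all of it.

The question is closely tied to testing by betting. \citet{clerico2024} identified the optimal class of single-round e-variables for hypotheses given by finitely many regular constraints, a result later generalised by \citet{larsson2025}. One of his applications is heavy-tailed mean estimation. He observed that the strategy of \citet{agrawal2021} uses the optimal class, whereas that of \citet{wang2023} does not, and he left open what is optimal once one goes beyond round-wise betting. When the constraints are imposed conditionally on the past, betting loses nothing \citep{clerico2026}. For i.i.d.\ data, there are e-variables that no betting strategy majorises \citep{clerico2024coin}. We determine, in two regimes, how small a confidence set can be when any procedure is allowed, and we show that on the line the extra freedom gives strictly shorter intervals.

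Let $r_n(d,\delta)$ be the smallest radius of a confidence ball that has error probability at most $\delta$ under every distribution on $\R^d$ with covariance at most the identity. Let $q(d,\delta)$ be the square root of the upper $\delta$ quantile of the $\chi^2_d$ law. We prove that
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\sqrt n\,r_n(d,\delta)=q(d,\delta)
\end{equation}
when $d=1$ and $\delta$ is below an absolute constant (\Cref{thm:line}), and when $\delta$ is arbitrary and $d$ exceeds a threshold depending on $\delta$ (\Cref{thm:high}). In these cases, heavy tails have no asymptotic cost. On the other hand, for $d=1$ and every $\delta$, the largest width of a confidence set obtained by betting exceeds the Gaussian width by a factor that stays bounded away from one as $n$ grows (\Cref{thm:betting}).

To our knowledge, the limit in \eqref{eq:main} had not been determined for any fixed pair $(d,\delta)$. On the line, the estimator of \citet{catoni2012} gives the upper bound $\sqrt{2\log(2/\delta)}$. Its ratio to $z_{\delta/2}$ tends to one as $\delta\to0$, but the corresponding error probabilities differ by a factor of order $\sqrt{\log(1/\delta)}$. \citet{lee2021} obtained the same leading constant without knowing the variance, and \citet{vanparys2026} study its optimality for general moment classes. In $\R^d$, \citet{lugosi2019} matched the Gaussian radius up to a constant factor, \citet{gupta2024} improved the constant for small $\delta$, and \citet{lee2022} obtained $(1+o(1))\sqrt d$ when $d\gg\log^2(1/\delta)$. Since $q(d,\delta)=\sqrt d+O(1)$ for fixed $\delta$, the last result does not resolve the dependence on the level. For bounded data, intervals that are valid for every $n$ and asymptotically of Gaussian width are known \citep{romano2000,ming2026}, and can even be obtained by betting \citep{martinez2026}. Under a variance bound alone, the difficulty is that normalised sums can have non-Gaussian limits.

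Both of our estimators shrink each rescaled observation by a map $x\mapsto x/(1+a|x|^2)$, and then add a little noise. Shrinkage of this kind goes back to \citet{catoni2012} and \citet{giulini2018}. The main point of the analysis is that one number $\Delta$ measures both the gain from shrinking and the departure from the Gaussian law. As $\Delta$ can be arbitrarily small, a Berry--Esseen error, of order $\sqrt\Delta$, would swamp the gain. We show that all the errors are instead a small multiple of $\Delta$. The noise is there to remove lattice effects, which would otherwise contribute at order $\sqrt\Delta$.

Our results concern a fixed sample size and a known covariance bound. The proofs are not designed to give useful numerical thresholds. In particular, they do not decide whether \eqref{eq:main} holds for $d=1$ and $\delta=0.05$.

\subsection{Structure}
\Cref{sec:setting} defines the problem and states the two optimality theorems. \Cref{sec:poisson} reduces them to non-asymptotic inequalities for Poisson samples, which are proved in \Cref{sec:line} and \Cref{sec:high}. \Cref{sec:betting} gives the lower bound for betting, and \Cref{sec:conclusion} lists open questions. Two Fourier estimates are deferred to \Cref{app:proofs}, and the standard facts that we use are stated in \Cref{app:tech}.

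\subsection{Notation}
We write $|x|$ for the Euclidean norm, $I$ for the identity matrix, and $\preceq$ for the order on symmetric matrices. The integral of $f$ against a measure $\nu$ is $\langle\nu,f\rangle$. The letter $G$ denotes a standard Gaussian vector in $\R^d$. For $d=1$, its density is $\phi$, and $\bar\Phi(t)=\Pp(G>t)$. Probabilities include any auxiliary randomness used by the statistician. The positive constants $c$ and $C$ may change from line to line. They are absolute unless otherwise stated, and so are the constants implicit in $O(\cdot)$.

\section{Confidence sets under a covariance constraint}\label{sec:setting}
For $\mu\in\R^d$, let $\Hh_\mu$ be the set of Borel probability measures $P$ on $\R^d$ with
$$\langle P,X\rangle=\mu\,,\qquad\big\langle P,(X-\mu)(X-\mu)^\top\big\rangle\preceq I\,.$$
A general positive definite bound $\Sigma$ reduces to this one through the map $x\mapsto\Sigma^{-1/2}x$. Balls then correspond to the usual confidence ellipsoids. An \emph{estimator} is a Borel function of the observations $X_1,\dots,X_n$ and of an independent random seed.

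\begin{definition}[Minimax radius]
For $\delta\in(0,1)$, we let $r_n(d,\delta)$ be the infimum of the $r>0$ for which some estimator $\hat\mu$ satisfies $\Pp(|\hat\mu-\mu|>r)\le\delta$, whenever $\mu\in\R^d$ and $X_1,\dots,X_n$ are independent draws from some $P\in\Hh_\mu$. We define $q(d,\delta)$ by $\Pp(|G|>q(d,\delta))=\delta$.
\end{definition}

The Gaussian members of the class give a classical lower bound.

\begin{lemma}\label{lemma:lower}
For all $n$, $d$ and $\delta$, we have $\sqrt n\,r_n(d,\delta)\ge q(d,\delta)$.
\end{lemma}
\begin{proof}
Draw $\mu$ from $N(0,I/\lambda)$ and the data from $N(\mu,I)$. The posterior is Gaussian with covariance $I/(n+\lambda)$, so it gives mass at most $\Pp(|G|\le r\sqrt{n+\lambda})$ to any set with the volume of a ball of radius $r$. Hence, a feasible $r$ satisfies $r\sqrt{n+\lambda}\ge q(d,\delta)$. Let $\lambda\to0$.
\end{proof}

The proof also shows that other shapes cannot beat the volume of the Gaussian ball. We can now state our main results. In both, the implicit constant depends on $d$ and $\delta$.

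\begin{theorem}\label{thm:line}
There is an absolute constant $\delta_0>0$ such that, for every fixed $\delta\in(0,\delta_0]$,
$$\sqrt n\,r_n(1,\delta)=q(1,\delta)+O(n^{-1/3})\qquad\text{as }n\to\infty\,.$$
A radius of this size is achieved by an interval that misses the mean on each side with probability at most $\delta/2$.
\end{theorem}

\begin{theorem}\label{thm:high}
For every $\ee\in(0,1/2)$ there is $d_0$ such that, for every fixed $d\ge d_0$ and $\delta\in[\ee,1-\ee]$,
$$\sqrt n\,r_n(d,\delta)=q(d,\delta)+O(n^{-1/3})\qquad\text{as }n\to\infty\,.$$
A radius of this size is achieved by an estimator that depends on neither $\delta$ nor $\ee$.
\end{theorem}

The last claim of \Cref{thm:line} cannot hold at all levels. Compare the Dirac mass at $0$ with the law that puts mass $p$ on $p^{-1/2}$ and the rest on $0$. Both have variance at most one, and their means differ by $\sqrt p$. If $\sqrt p>2r$, then on the all-zero sample an interval of half-width $r$ lies to the right of $0$ or to the left of $\sqrt p$. So, one-sided errors of at most $\delta/2$ force $\delta\ge(1-p)^n$. Asymptotically, this gives $\sqrt n\,r\ge\frac12\sqrt{\log(1/\delta)}$, which exceeds $q(1,\delta)$ when $\delta$ is close to one.

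\section{Reduction to a Poisson sample}\label{sec:poisson}
A sample of Poisson size lets us remove $n$ from the problem.

\begin{definition}[Poisson problem]
Let $\Mm_d$ be the set of finite Borel measures $\nu$ on $\R^d$ with $\langle\nu,xx^\top\rangle\preceq I$. We observe the points $x_1,\dots,x_N$ of a Poisson process with unknown intensity $\nu\in\Mm_d$, and we wish to estimate $\theta=\langle\nu,x\rangle$.
\end{definition}

For $d=1$, fix $t\ge2$ and put
\begin{equation}\label{eq:psi1}
\psi(x)=\frac{x}{1+(t^2-1)x^2/6}\,,\qquad\psi_j=\psi(x_j)\,,\qquad Q=\sum_j\psi_j^2\,.
\end{equation}
Choose an index $j^\star$, equal to $j$ with probability $\psi_j^2/Q$. Independently, draw $\xi$ from the density proportional to $(\sin(u/4)/u)^4$. This variable is symmetric, has finite variance, and has a characteristic function that vanishes outside $(-1,1)$. Define
\begin{equation}\label{eq:T1}
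T=\sum_j\psi_j+Z\,,\qquad Z=\xi\psi_{j^\star}\one{|t\xi\psi_{j^\star}|\le1}\,,
\end{equation}
with $Z=0$ if $Q=0$. Perturbing a single summand, chosen according to its square, is an idea borrowed from the zero-bias coupling of \citet{goldstein1997}.

\begin{proposition}\label{prop:line}
There is an absolute constant $t_0$ such that, for all $t\ge t_0$ and $\nu\in\Mm_1$, the statistic \eqref{eq:T1} satisfies $\Pp(T-\theta>t)\le\bar\Phi(t)$ and $\Pp(T-\theta<-t)\le\bar\Phi(t)$.
\end{proposition}

In high dimension, let $\Theta_1,\Theta_2,\dots$ be independent and uniform on the cube $[-d^{-1/2},d^{-1/2}]^d$, and define
\begin{equation}\label{eq:Td}
\psi(x)=\frac{x}{1+|x|^2}\,,\qquad T=\sum_j\big(\psi(x_j)+|\psi(x_j)|^2\,\Theta_j\big)\,.
\end{equation}

\begin{proposition}\label{prop:high}
For every $A>0$ there is $d_0$ such that, for all $d\ge d_0$, all $\nu\in\Mm_d$, and all $t>0$ with $|t^2-d|\le A\sqrt d$, the statistic \eqref{eq:Td} satisfies $\Pp(|T-\theta|>t)\le\Pp(|G|>t)$.
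\end{proposition}

These two inequalities imply the theorems.

\begin{proof}[Proof of \Cref{thm:line} and \Cref{thm:high}]
By \Cref{lemma:lower}, only the upper bounds are needed. Let $n$ be large, and set
$$m=\lceil n^{2/3}\rceil\,,\qquad n'=n-2m\,,\qquad s_n=\sqrt{n'(1+n^{-1/3})}\,.$$
Let $\bar X$ be the average of the first $m$ observations, and draw an independent Poisson variable $N$ of mean $n'$. Compute $T$ from the points $x_j=(X_{m+j}-\bar X)/s_n$, for $j\le N$, and return $\hat\mu=\bar X+s_nT/n'$. If $N>n-m$, return $\bar X$ instead.

For the analysis, extend the sample to an infinite i.i.d.\ sequence. Given $\bar X$, the points $x_j$ form a Poisson process, whose intensity $\nu$ satisfies
$$\theta=\frac{n'}{s_n}(\mu-\bar X)\,,\qquad\langle\nu,xx^\top\rangle\preceq\frac{1+|\mu-\bar X|^2}{1+n^{-1/3}}\,I\,.$$
By Chebyshev's inequality, $\Pp(|\mu-\bar X|^2>n^{-1/3})\le dn^{-1/3}$ and $\Pp(N>n-m)\le n^{-1/3}$. Outside these two events, $\nu\in\Mm_d$ and $\hat\mu-\mu=s_n(T-\theta)/n'$.

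Take $t=q\big(d,\delta-2(d+1)n^{-1/3}\big)$ and the radius $r=s_nt/n'$, so that $\sqrt n\,r=q(d,\delta)+O(n^{-1/3})$. If $d=1$ and $\delta\le\delta_0=2\bar\Phi(t_0)$, \Cref{prop:line} bounds each one-sided error by $\bar\Phi(t)+2n^{-1/3}=\delta/2$. For \Cref{thm:high}, the level defining $t$ lies in $[\ee/2,1-\ee]$ when $n$ is large. As $\Var|G|^2=2d$, this gives $|t^2-d|\le2\sqrt{d/\ee}$, and we apply \Cref{prop:high} with $A=2/\sqrt\ee$.
\end{proof}

\section{The real line}\label{sec:line}
This section proves \Cref{prop:line}. The argument starts from exponential tilting, as in \citet{bahadur1960}, but must be uniform in $\nu$. Since $\psi$ is odd, reflecting $\nu$ exchanges the two tails, so we only consider the upper one. Throughout, $t$ is larger than a suitable absolute constant, $\psi$ is given by \eqref{eq:psi1}, and $U=\sum_j\psi_j-\theta$. Note that $|t\psi|\le2$ and $|tZ|\le1$.

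\subsection{The gain from shrinking}
Let $u_0(y)=y/(1+y^2/6)$ and $\gamma(y)=1+y+y^2/2-e^{u_0(y)}$. The next lemma is a strict form of the inequality behind Catoni's estimator.

\begin{lemma}\label{lemma:gamma}
For all $y\in\R$, we have $c\min(y^2,y^4)\le\gamma(y)\le C\min(y^2,y^4)$.
\end{lemma}
\begin{proof}
The function $\log(1+y+y^2/2)-u_0(y)$ vanishes at $0$, and its derivative
$$\frac{y^3(y^2+4y+18)}{36\,(1+y+y^2/2)(1+y^2/6)^2}$$
has the sign of $y$. Thus, $\gamma(y)>0$ for $y\ne0$. Moreover, $\gamma(y)\sim y^4/8$ at $0$, and $\gamma(y)\sim y^2/2$ at infinity.
\end{proof}

Write $y=tx$ and $u=t\psi(x)$. We have
\begin{equation}\label{eq:pointwise}
\begin{aligned}
e^u-1-y&=\tfrac12y^2-\gamma(y)+\tfrac{1}{6t^2}u^3+O(\gamma(y)/t^2)\,,\\
ue^u-y&=y^2+\big(\tfrac13+\tfrac1{6t^2}\big)u^3+O(\gamma(y))\,,\\
u^2e^u&=y^2+u^3+O(\gamma(y))\,,\qquad u^3e^u=u^3+O(\gamma(y))\,,\qquad u^4=O(\gamma(y))\,.
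\end{aligned}
\end{equation}
Indeed, for $|y|\le1$ these follow from $u=y-(1-t^{-2})y^3/6+O(|y|^5)$ and $u-u_0(y)=t^{-2}(y^3/6+O(|y|^5))$. For $|y|>1$, they follow from $|u|\le2$, $|u-u_0(y)|\le C/t^2$, and $\gamma(y)\ge cy^2$.

We define
$$\Delta=\frac{t^2}{2}\big(1-\langle\nu,x^2\rangle\big)+\langle\nu,\gamma(tx)\rangle\,,\qquad h=\frac{\sqrt\Delta}{t^2}\,,\qquad\kappa=\langle\nu,\psi^3\rangle\,.$$
The two terms of $\Delta$ are non-negative and cannot both vanish. By \eqref{eq:pointwise}, $\langle\nu,\psi^4\rangle\le Ch^2$, and so $|\kappa|\le Ch$ by the Cauchy--Schwarz inequality. Integrating the first line of \eqref{eq:pointwise} gives
\begin{equation}\label{eq:K}
K=\log\E e^{tU}=\frac{t^2}2-\Delta+\frac{t\kappa}6+O(\Delta/t^2)\,.
\end{equation}
If $\Delta\ge\sqrt t$, then $K\le t^2/2-\sqrt t/2$, and Markov's inequality already yields
$$\Pp(U+Z>t)\le e^{1+K-t^2}\le e^{1-\sqrt t/2}e^{-t^2/2}\le\bar\Phi(t)\,.$$
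For the rest of the section, we therefore assume that $\Delta<\sqrt t$. In particular, $th\le t^{-3/4}$.

\subsection{Tilting and smoothing}
Let $\tilde\Pp$ have density $e^{tU-K}$ with respect to $\Pp$. Under $\tilde\Pp$, the points form a Poisson process with intensity $\tilde\nu=e^{t\psi}\nu$, and the law of $Z$ given the points is unchanged. With $Y=U-t$ and $g(z)=e^{-tz}\one{z>0}$, we have
\begin{equation}\label{eq:tilt}
\Pp(U+Z>t)=e^{K-t^2}\,\tilde\E\big[e^{tZ}g(Y+Z)\big]\,.
\end{equation}
By \eqref{eq:pointwise}, the first four cumulants of $Y$ under $\tilde\Pp$ are
\begin{equation}\label{eq:cumulants}
\begin{gathered}
\tilde m=\big(\tfrac{t^2}3+\tfrac16\big)\kappa+O(\Delta/t)\,,\qquad\langle\tilde\nu,\psi^2\rangle=1+t\kappa+O(t^2h^2)\,,\\
\langle\tilde\nu,\psi^3\rangle=\kappa+O(th^2)\,,\qquad\langle\tilde\nu,\psi^4\rangle=O(h^2)\,.
\end{gathered}
\end{equation}
In particular, $|\tilde m|\le C\sqrt\Delta$ and $\langle\tilde\nu,\psi^2\rangle\ge3/4$. The characteristic function $\chi(\omega)=\tilde\E e^{\ii\omega Y}$ has modulus $e^{-D(\omega)}$, where $D(\omega)=\langle\tilde\nu,1-\cos(\omega\psi)\rangle\ge\frac38\omega^2-Ch^2\omega^4$. So, we can fix an absolute constant $c_0>0$ such that
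\begin{equation}\label{eq:D}
D(\omega)\ge\omega^2/4\qquad\text{for }|\omega|\le\Omega=c_0/h\,.
\end{equation}
Beyond $\Omega$, the function $\chi$ need not decay, since $Y$ may be supported on a lattice. The noise $Z$ removes these frequencies, although the statistician does not know $\Omega$. This is the content of the next lemma, proved in \Cref{app:proofs}.

\begin{lemma}\label{lemma:smooth}
If $\Delta<\sqrt t$, then
$$\tilde\E\big[e^{tZ}g(Y+Z)\big]=\frac1{2\pi}\int_{-\Omega}^{\Omega}\frac{\chi(\omega)}{t+\ii\omega}\,\dd\omega+O(t^2h^2)\,.$$
\end{lemma}

\begin{proof}[Proof of \Cref{prop:line}]
By \eqref{eq:cumulants}, $\chi(\omega)=\exp(\ii\omega\tilde m-\omega^2/2+R(\omega))$, with
$$R(\omega)=\kappa\Big(\frac t2(\ii\omega)^2+\frac16(\ii\omega)^3\Big)+O\big(t^2h^2(1+\omega^4)\big)\,.$$
Hence, $|R(\omega)|\le Cth(1+\omega^4)$. For $|\omega|\le\Omega$, \eqref{eq:D} gives $\operatorname{Re}R\le\omega^2/4$, so that $|e^R-1-R|\le|R|^2e^{\omega^2/4}$. On this range, we obtain
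$$\chi(\omega)=e^{\ii\omega\tilde m-\omega^2/2}+\kappa\Big(\frac t2(\ii\omega)^2+\frac16(\ii\omega)^3\Big)e^{-\omega^2/2}+O\Big(\frac\Delta t(1+\omega^8)e^{-\omega^2/4}\Big)\,.$$
Here, we dropped the factor $e^{\ii\omega\tilde m}$ from the second term, using $t|\kappa\tilde m|\le C\Delta/t$. Now, let
$$M(z)=\frac1{2\pi}\int_\R\frac{e^{\ii\omega z-\omega^2/2}}{t+\ii\omega}\,\dd\omega=\E g(G+z)=e^{t^2/2-tz}\,\bar\Phi(t-z)\,.$$
We insert the expansion of $\chi$ in \Cref{lemma:smooth}. Extending the Gaussian integrals to $\R$ costs $O(h^2)$. Since $|t+\ii\omega|\ge t$ and $t^2h^2=\Delta/t^2$, we get
\begin{equation}\label{eq:M}
\tilde\E\big[e^{tZ}g(Y+Z)\big]=M(\tilde m)+\kappa\Big(\frac t2M''(0)+\frac16M'''(0)\Big)+O(\Delta/t^2)\,.
\end{equation}

The standard bounds $t<\phi(t)/\bar\Phi(t)<t+1/t$ show that $M(0)\ge c/t$, and that $\ell=M'(0)/M(0)$ lies in $(0,1/t)$. Differentiating twice the identity $M'=\phi-tM$, we find
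$$\frac t2M''(0)+\frac16M'''(0)=-M(0)\Big(\big(\tfrac{t^2}3+\tfrac16\big)\ell+\frac t6\Big)\,.$$
Moreover, $M$ is log-concave, as $\bar\Phi$ is. Since $|\ell\tilde m|\le C\sqrt\Delta/t\le1$, \eqref{eq:cumulants} gives
$$M(\tilde m)\le M(0)e^{\ell\tilde m}\le M(0)\Big(1+\big(\tfrac{t^2}3+\tfrac16\big)\ell\kappa+C\Delta/t^2\Big)\,.$$
The terms in $\ell\kappa$ cancel, so \eqref{eq:M} is at most $M(0)\exp(-t\kappa/6+C\Delta/t)$. The remaining term in $\kappa$ cancels with the one in \eqref{eq:K}, which is the reason for the coefficient $(t^2-1)/6$ in \eqref{eq:psi1}. As $e^{-t^2/2}M(0)=\bar\Phi(t)$, \eqref{eq:tilt} becomes
$$\Pp(T-\theta>t)\le\bar\Phi(t)\exp\big(-\Delta(1-C/t)\big)\,.$$
This is at most $\bar\Phi(t)$ once $t\ge C$.
\end{proof}

\section{High dimension}\label{sec:high}
We now prove \Cref{prop:high}, with $\psi$ and $T$ given by \eqref{eq:Td}. Let $U=T-\theta$. We will show that $|U|^2$ is close in law to a $\chi^2_d$ variable shifted to the left, and that the shift outweighs the approximation error.

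\subsection{The gain from shrinking}
The summands $J=\psi(x_j)+|\psi(x_j)|^2\Theta_j$ form a Poisson process, whose intensity we denote by $\Pi$. As $|\psi|\le1/2$ and $|\Theta_j|\le1$, they satisfy $|J|\le\frac32|\psi(x_j)|\le1$. Put
$$\Delta=d-\langle\nu,|\psi|^2\rangle\in(0,d]\,,\qquad b=\E U\,,\qquad V=\langle\Pi,JJ^\top\rangle\,,\qquad\Lambda=d-\tr V-|b|^2\,.$$
Thus, $V$ is the covariance of $U$, and $\E|U|^2=d-\Lambda$.

\begin{lemma}\label{lemma:moments}
We have $|b|^2\le\Delta/2$, $\langle\nu,|\psi|^4\rangle\le\Delta/2$, $\langle\Pi,|J|^4\rangle\le3\Delta$, and $\Delta/3\le\Lambda\le\Delta$. Moreover, $V\preceq2I$, and the trace norm of $V-I$ is at most $2\Delta$.
\end{lemma}
\begin{proof}
Let $w(x)=|x|^2/(1+|x|^2)$. Since $|x|^2-|\psi|^2=(2+|x|^2)w^2$, we have $\langle\nu,w^2\rangle\le\Delta/2$. For any unit vector $e$, the Cauchy--Schwarz inequality gives $(e\cdot b)^2=\langle\nu,(e\cdot x)w\rangle^2\le\langle\nu,w^2\rangle$. Also, $|\psi|^4\le w^2$. This proves the first three bounds. The others follow from
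$$V=\langle\nu,\psi\psi^\top\rangle+\frac{\langle\nu,|\psi|^4\rangle}{3d}\,I\,,$$
because $I-\langle\nu,\psi\psi^\top\rangle$ is positive semi-definite with trace $\Delta$.
\end{proof}

\subsection{Comparison with the Gaussian law}
For $\tau\in[0,1]$, let $W_\tau$ be the sum of $\sqrt{1-\tau}\,G$ and of an independent centred compound Poisson vector with jump intensity $\tau\Pi$. Its covariance is $V_\tau=(1-\tau)I+\tau V$. The vectors $U_\tau=\tau b+W_\tau$ interpolate in law between $G$ and $U$. For $s\in\R$, we write
$$\eta(u)=e^{\ii s|u|^2}\,,\qquad\sigma=|s|\sqrt d\,,\qquad\rho_k=(1+\sigma)^{k-10}\,.$$
The noise $\Theta_j$ is only needed for the following estimate, proved in \Cref{app:proofs}.

\begin{lemma}\label{lemma:decay}
Assume that $d\ge2560$, $\Delta\le d/2$ and $\sigma\le d/\Delta$. For all $\tau\in[0,1]$, $v\in\R^d$, $0\le k\le4$, and unit vectors $e_1,\dots,e_k$,
$$\big|\E\big[(e_1\cdot W_\tau)\cdots(e_k\cdot W_\tau)\,\eta(W_\tau+v)\big]\big|\le C\rho_0\,.$$
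\end{lemma}

\begin{lemma}\label{lemma:compare}
Fix $B\ge1$. If $d\ge\max(2560,4B^2)$ and $\Delta\le B\sqrt d$, then
$$\sup_{r\in\R}\big|\Pp(|U|^2\le r)-\Pp(|G|^2\le r+\Lambda)\big|\le C\Delta/d\,,$$
where $C$ depends only on $B$.
\end{lemma}
\begin{proof}
In this proof, constants may depend on $B$. Fix $s$ with $\sigma\le d/\Delta$, and let $f(\tau)=\E\eta(U_\tau)$. We will use \Cref{lemma:moments} and \Cref{lemma:decay} repeatedly, together with the bound $|s|(1+|b|)^2\le C\sigma$.

\emph{Odd moments.} Let $F$ be smooth, with derivatives of polynomial growth. Gaussian integration by parts and the Mecke formula (\Cref{lemma:poisson}) give
$$\E[W_\tau F(W_\tau)]=(1-\tau)\E\nabla F(W_\tau)+\tau\int J\,\E[F(W_\tau+J)-F(W_\tau)]\,\Pi(\dd J)\,.$$
For any unit vector $e$, we have $\langle\Pi,|e\cdot J|\,|J|^2\rangle\le C\sqrt\Delta$. By Taylor's formula with integral remainder,
\begin{equation}\label{eq:stein}
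\big|\E[W_\tau F(W_\tau)]-V_\tau\E\nabla F(W_\tau)\big|\le C\sqrt\Delta\sup_{|e|=1,\,|v|\le1}\big|\E\,\partial_e^2F(W_\tau+v)\big|\,.
\end{equation}
First, take $F(w)=\eta(\tau b+w)$, and set $a=\E[W_\tau\eta(U_\tau)]$. Since $\partial_e^2\eta(u)=(2\ii s-4s^2(e\cdot u)^2)\eta(u)$, the supremum is at most $C\rho_1|s|$. Also, $\E\nabla F=2\ii s(\tau bf(\tau)+a)$. The inverse of $I-2\ii sV_\tau$ has operator norm at most one, so solving for $a$ gives
\begin{equation}\label{eq:odd1}
|a|\le C\rho_1|s|\sqrt\Delta\,,\qquad|\E[U_\tau\eta(U_\tau)]|\le C\rho_2\sqrt\Delta\,.
\end{equation}
Next, take $F(w)=(e\cdot w)^2\eta(\tau b+w)$, for a unit vector $e$. The supremum in \eqref{eq:stein} is now at most $C\rho_2$, and
$$\E\nabla F=2(e\cdot a)e+2\ii s\tau b\,\E F+2\ii s\,\E[W_\tau F]\,.$$
Solving in the same way, we get $|\E[(e\cdot W_\tau)^3\eta(U_\tau)]|\le C\rho_2\sqrt\Delta$. Expanding the cube of $J\cdot U_\tau=\tau J\cdot b+J\cdot W_\tau$, we deduce that
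\begin{equation}\label{eq:odd3}
\big|\E[(J\cdot U_\tau)^3\eta(U_\tau)]\big|\le C\rho_2\big(\sqrt\Delta\,|J|^3+|J\cdot b|^3\big)\,.
\end{equation}

\emph{Interpolation.} Differentiating the drift, the Poisson part and the Gaussian part, we have
$$f'(\tau)=\E\Big[b\cdot\nabla\eta(U_\tau)-\tfrac12\tr\nabla^2\eta(U_\tau)+\int\big(\eta(U_\tau+J)-\eta(U_\tau)-\partial_J\eta(U_\tau)\big)\Pi(\dd J)\Big]\,.$$
A Taylor expansion in $J$ gives $f'=L_1+L_2+L_3+L_4$, where $L_k$ collects the derivatives of order $k$, and $L_4$ is the integral remainder. By \eqref{eq:odd1},
$$L_1=2\ii s\tau|b|^2f+2\ii s\,b\cdot a=2\ii s\tau|b|^2f+O(\rho_1s^2\Delta)\,.$$
Diagonalise $V-I=\sum_l\lambda_le_le_l^\top$. As $|\lambda_l|\le1$, we have $\sum_l|\lambda_l|(1+(e_l\cdot b)^2)\le C\Delta$, and so
$$L_2=\ii s\tr(V-I)f-2s^2\sum_l\lambda_l\,\E[(e_l\cdot U_\tau)^2\eta(U_\tau)]=\ii s\tr(V-I)f+O(\rho_0s^2\Delta)\,.$$
For the last two terms, we use
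\begin{align*}
\partial_J^3\eta(u)&=\big((2\ii s)^3(J\cdot u)^3+3(2\ii s)^2|J|^2(J\cdot u)\big)\eta(u)\,,\\
\partial_J^4\eta(u)&=\big((2\ii s)^4(J\cdot u)^4+6(2\ii s)^3|J|^2(J\cdot u)^2+3(2\ii s)^2|J|^4\big)\eta(u)\,.
\end{align*}
\Cref{lemma:moments} gives $\langle\Pi,|J|^3\rangle\le C\sqrt{d\Delta}$, $\langle\Pi,|J\cdot b|^3\rangle\le2|b|^3$, and $|\langle\Pi,|J|^2J\rangle|\le C\sqrt\Delta$. With \eqref{eq:odd1} and \eqref{eq:odd3}, this yields
$$|L_3|\le C\rho_2\big(|s|^3\Delta\sqrt d+s^2\Delta\big)\le C\rho_3s^2\Delta\,.$$
Finally, $|\E\,\partial_J^4\eta(U_\tau+v)|\le C\rho_2s^2|J|^4$ for $|v|\le1$, so $|L_4|\le C\rho_2s^2\Delta$. Altogether,
$$\big|f'(\tau)-\ii s\big(2\tau|b|^2+\tr V-d\big)f(\tau)\big|\le C\rho_3s^2\Delta\,.$$
The coefficient of $f$ is purely imaginary, and its integral over $[0,1]$ is $-\ii s\Lambda$. Therefore,
$$\big|\E e^{\ii s|U|^2}-\E e^{\ii s(|G|^2-\Lambda)}\big|\le C\Delta s^2(1+|s|\sqrt d)^{-7}\qquad\text{for }|s|\le\sqrt d/\Delta\,.$$
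The density of $|G|^2$ is at most $C/\sqrt d$. We conclude by \Cref{lemma:esseen} with $S=\sqrt d/\Delta$, as both of its terms are at most $C\Delta/d$.
\end{proof}

\begin{proof}[Proof of \Cref{prop:high}]
Let $|t^2-d|\le A\sqrt d$. By the central limit theorem, $\Pp(|G|>t)\ge c_A>0$ for all large $d$. On the other hand, $\E|U|^2\le d-\Delta/3$, and
$$\Var|U|^2\le2\Var|W_1|^2+8\,b^\top Vb=4\tr V^2+2\langle\Pi,|J|^4\rangle+8\,b^\top Vb\le Cd\,.$$
If $\Delta>B\sqrt d$, with $B>3A$, Chebyshev's inequality gives $\Pp(|U|>t)\le C(B/3-A)^{-2}$. We fix $B\ge1$, depending only on $A$, so that this is at most $c_A$.

Suppose instead that $\Delta\le B\sqrt d$. By Stirling's formula, for large $d$ the density of $|G|^2$ is at least $c/\sqrt d$ within distance $(A+B)\sqrt d$ of $d$. Since $\Delta/3\le\Lambda\le B\sqrt d$, \Cref{lemma:compare} gives
$$\Pp(|U|\le t)\ge\Pp(|G|\le t)+\Delta\Big(\frac c{3\sqrt d}-\frac Cd\Big)\,,$$
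with $c$ and $C$ depending only on $A$. The bracket is positive when $d$ is large.
\end{proof}

\section{The limits of testing by betting}\label{sec:betting}
We return to $d=1$. In the testing game of \citet{clerico2024}, for each candidate mean $\mu$, a player uses the past observations to select a Borel function $E_j\ge0$ with $\langle P,E_j\rangle\le1$ for all $P\in\Hh_\mu$. The value $\mu$ is discarded when the wealth $\prod_jE_j(X_j)$ exceeds $1/\delta$. The resulting sets have a stronger validity property than the one we have required so far.

\begin{definition}[Conditional validity]
A possibly randomised set $S_n\subseteq\R$, computed from $X_1,\dots,X_n$, is \emph{conditionally valid} at level $\delta$ if $\Pp(\mu\in S_n)\ge1-\delta$ whenever, for each $j$, the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$ lies in $\Hh_\mu$.
\end{definition}

Under any such law the wealth is a supermartingale. So, by Ville's inequality, every betting strategy gives a conditionally valid set, whichever class of e-variables it uses.

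\begin{theorem}\label{thm:betting}
For every $\delta\in(0,1)$ there is $t>q(1,\delta)$ such that, for all large $n$, no conditionally valid set $S_n\subseteq\R$ at level $\delta$ always has diameter less than $2t/\sqrt n$.
\end{theorem}
\begin{proof}
Let $q=q(1,\delta)$ and $t\in[q,q+1]$. In this proof, constants depend only on $q$. Take a small $\ee<\min(q,1/2)$, let $n\ge2/\ee$, and put $m=\lfloor\ee n\rfloor$. For $k\in\mathbb Z$, we construct a law $\Pp_k$ with conditional mean $\mu_k=2kt/\sqrt n$ and conditional variance one.

The first $n-m$ observations are independent $N(\mu_k,1)$. Let $Y$ be $\sqrt n$ times their average. It has density $f(\cdot-2kt)$, where $f$ is a centred Gaussian density with variance in $[1,2]$. If $Y$ is not within $\ee$ of an odd multiple of $t$, the last $m$ observations are again $N(\mu_k,1)$. If $Y$ is within $\ee$ of such a multiple $y_0$, put $g_k=(2kt-y_0)/\sqrt n\ne0$. Each of the last $m$ observations then equals, independently,
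$$\frac{y_0}{\sqrt n}\quad\text{with probability }\frac1{1+g_k^2}\,,\qquad\frac{y_0}{\sqrt n}+g_k+\frac1{g_k}\quad\text{otherwise.}$$
This law has mean $\mu_k$ and variance one.

Let $Q_{k,y}$ be the law of the last $m$ observations given $Y=y$. Let $\Gamma(y)$ be the total mass of the smallest measure dominating $f(y-2kt)Q_{k,y}$ for all $k$. Define $\Gamma_0(y)$ in the same way for the model in which all observations are Gaussian. Both functions have period $2t$. In the Gaussian model, the likelihood is maximised by the $\mu_k$ closest to the sample mean. So, by periodicity, $\int_0^{2t}\Gamma_0$ is the probability that this choice is correct, namely $\Pp(|G|\le t)$.

Suppose that $|y-y_0|\le\ee$. Under $Q_{k,y}$, all the last observations equal $y_0/\sqrt n$, except with probability at most $mg_k^2\le\ee(2kt-y_0)^2$. Hence,
$$\Gamma(y)\le\max_kf(y-2kt)+\ee\sum_k(2kt-y_0)^2f(y-2kt)\le f(t)+C\ee\,.$$
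For $\Gamma_0$, keep only the two values of $k$ with $|2kt-y_0|=t$. Their Gaussian continuations are at total variation distance $\Pp(|G|\le t\sqrt{m/n})\ge c\sqrt\ee$, so
$$\Gamma_0(y)\ge(f(t)-C\ee)(1+c\sqrt\ee)\,.$$
Since $f(t)\ge c$, we can fix $\ee$, depending only on $q$, so that $\Gamma_0(y)-\Gamma(y)\ge\ee$ for these $y$. For all other $y$, the two functions agree. Thus, $\int_0^{2t}\Gamma\le\Pp(|G|\le t)-2\ee^2$.

Now, let $S_n$ be conditionally valid, with diameter always less than $2t/\sqrt n$. The events $\{\mu_k\in S_n\}$ are then disjoint. Given $Y$, the law of the first $n-m$ observations does not depend on $k$. So, for every integer $L\ge1$,
\begin{align*}
(2L+1)(1-\delta)\le\sum_{|k|\le L}\Pp_k(\mu_k\in S_n)&\le\int_{-(2L+1)t}^{(2L+1)t}\Gamma+\sum_{|k|\le L}\Pp_k\big(|Y|>(2L+1)t\big)\\
&\le(2L+1)\int_0^{2t}\Gamma+C\,.
\end{align*}
Letting $L\to\infty$ gives $1-\delta\le\Pp(|G|\le t)-2\ee^2$. This is false when $t>q$ is close enough to $q$.
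\end{proof}

For $\delta\le\delta_0$ and large $n$, \Cref{thm:line} and \Cref{thm:betting} show that independence permits a guaranteed width that no round-wise betting strategy can match, even one that plays in the optimal class of e-variables.

\section{Conclusion}\label{sec:conclusion}
Under a known covariance bound, we have shown that the Gaussian law is asymptotically least favourable for confidence balls, on the line at small error levels and in high dimension at any fixed level. On the line, attaining this optimum requires a procedure whose validity relies on more than the conditional moment constraints.

The main open question is whether \eqref{eq:main} holds for all $d$ and $\delta$. The example at the end of \Cref{sec:setting} only rules out intervals that control the two tails separately, and only at low confidence. Covering conventional levels in low dimension would require much sharper estimates for Poisson samples with a few large points, where our expansions lose constants. Other natural problems are to remove the knowledge of the variance from \Cref{thm:line}, as \citet{lee2021} did for the leading constant, and to find the exact optimal width of conditionally valid intervals.

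\appendix
\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of \Cref{lemma:smooth}]
We use the notation of \Cref{sec:line}, and set $S=1/h$. Let $\chi(\omega,s)=\tilde\E e^{\ii\omega Y-sQ}$. By \Cref{lemma:poisson},
$$|\chi(\omega,s)|=\exp\big(-\langle\tilde\nu,1-e^{-s\psi^2}\cos(\omega\psi)\rangle\big)\,.$$
For $\alpha\in[0,1]$ and $\beta\in[-1,1]$, we have $1-\alpha\beta\ge\frac12(1-\alpha)+\frac14(1-\beta)$. For $0\le s\le S$, we also have $\langle\tilde\nu,1-e^{-s\psi^2}\rangle\ge\frac34s-Cs^2h^2\ge s/2$. Hence,
\begin{equation}\label{eq:chis}
|\chi(\omega,s)|\le e^{-s/4-D(\omega)/4}\qquad\text{for }\omega\in\R\,,\ 0\le s\le S\,.
\end{equation}

We replace the selection probabilities $\psi_j^2/Q$ by the smaller weights $w_j=\int_0^S\psi_j^2e^{-sQ}\dd s$, which sum to $1-e^{-SQ}$. For any bounded Borel function $f$, the Mecke formula and \eqref{eq:chis} give
\begin{equation}\label{eq:mecke}
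\begin{aligned}
\Big|\tilde\E\sum_jw_jf(\psi_j)e^{\ii\omega Y}\Big|&=\Big|\int_0^S\chi(\omega,s)\,\big\langle\tilde\nu,\psi^2f(\psi)e^{\ii\omega\psi-s\psi^2}\big\rangle\,\dd s\Big|\\
&\le4e^{-D(\omega)/4}\big\langle\tilde\nu,\psi^2|f(\psi)|\big\rangle\,.
\end{aligned}
\end{equation}

For $0<|p|\le2/t$, define $g_p(z)=\E[(1+tp\xi)g(z+p\xi)]$. Given the points, and given that $\psi_{j^\star}=p$, the expectation of $e^{tZ}g(Y+Z)$ differs from $g_p(Y)$ by at most $3t^2p^2\E\xi^2$. To see this, put $v=tp\xi$ and recall that $0\le g\le1$. If $|v|\le1$, the integrands differ by at most $|e^v-1-v|\le v^2$. Otherwise, they differ by at most $2+|v|\le3v^2$. Since $0\le e^{tZ}g\le e$, it follows that
\begin{equation}\label{eq:gp}
\begin{aligned}
\tilde\E\big[e^{tZ}g(Y+Z)\big]&=\tilde\E\sum_jw_jg_{\psi_j}(Y)+O\Big(\tilde\E e^{-SQ}+t^2\,\tilde\E\sum_jw_j\psi_j^2\Big)\\
&=\tilde\E\sum_jw_jg_{\psi_j}(Y)+O(t^2h^2)\,,
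\end{aligned}
\end{equation}
where the last step uses \eqref{eq:chis} and \eqref{eq:mecke} at $\omega=0$. Points with $\psi_j=0$ have zero weight and are ignored.

Let $k_p(\omega)=\E[(1+tp\xi)e^{\ii\omega p\xi}]$. The properties of $\xi$ imply that
$$|k_p(\omega)|\le C\,\one{|p\omega|\le1}\,,\qquad|k_p(\omega)-1|\le Cp^2|\omega|\,|t+\ii\omega|\,.$$
The function $g_p$ is continuous and integrable, with Fourier transform $k_p(\omega)/(t+\ii\omega)$. So, Fourier inversion holds at every point, and the main term of \eqref{eq:gp} equals
$$\frac1{2\pi}\int_\R\tilde\E\Big[\sum_jw_jk_{\psi_j}(\omega)e^{\ii\omega Y}\Big]\frac{\dd\omega}{t+\ii\omega}\,.$$
Fubini's theorem applies because $\tilde\nu$ is finite and $p^2\int|k_p|\le C|p|$.

Consider first $|\omega|>\Omega$. As $1-\cos v\ge v^2/3$ on $[-1,1]$, we have $\langle\tilde\nu,\psi^2\one{|\omega\psi|\le1}\rangle\le3D(\omega)/\omega^2$. By \eqref{eq:mecke}, the integrand has modulus at most $C|\omega|^{-3}D(\omega)e^{-D(\omega)/4}\le C|\omega|^{-3}$. These frequencies therefore contribute $O(\Omega^{-2})=O(h^2)$.

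For $|\omega|\le\Omega$, we replace $k_{\psi_j}$ by $1$. By \eqref{eq:mecke} and \eqref{eq:D}, the error is at most $Ch^2\int|\omega|e^{-\omega^2/16}\dd\omega=O(h^2)$. The expectation then becomes $\chi(\omega)-\chi(\omega,S)$. By \eqref{eq:chis} and \eqref{eq:D}, the second term contributes $O(e^{-S/4})=O(h^2)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of \Cref{lemma:decay}]
We use the notation of \Cref{sec:high}. Write $W_\tau$ as the sum of five independent copies of a centred vector $W'$, with Gaussian covariance $(1-\tau)I/5$ and jump intensity $\tau\Pi/5$. For any unit vector $e$, we have $\E(e\cdot W')^4\le C$, since $V\preceq2I$ and $|J|\le1$. When we expand the product of the $k\le4$ linear factors, each term omits one of the five copies. Integrating over that copy first, and using H\"older's inequality for the others, we see that it suffices to prove
\begin{equation}\label{eq:goal}
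\sup_v|\E\eta(W'+v)|\le C(1+\sigma)^{-10}\,.
\end{equation}
We may assume that $\sigma$ exceeds a large absolute constant. We will use that $(1+x/d)^d$ increases with $d$, for $x\ge0$. If $\tau\le1/2$, integrating over the Gaussian part alone gives the bound $(1+c\sigma^2/d)^{-d/4}$, which implies \eqref{eq:goal}. So, let $\tau>1/2$.

\emph{The typical jump size.} The measure $|\psi|^2\nu$ has mass $d-\Delta\ge d/2$. Let $h>0$ be a median of $|\psi|$ under it, so that both $\{|\psi|\le h\}$ and $\{|\psi|\ge h\}$ have mass at least $d/4$. By \Cref{lemma:moments}, $h^2d/4\le\Delta/2$, and hence $h^2\le2/\sigma$. Let $\Pi_0$ be the part of $\Pi$ coming from the points with $|\psi|\le h$, and let $V_0=\langle\Pi_0,JJ^\top\rangle$. Then, $|J|\le2h$ under $\Pi_0$. Also, $V_0\preceq2I$ and $\tr V_0\ge d/4$, so at least $d/16$ eigenvalues of $V_0$ are at least $1/8$.

Put $D(\zeta)=\langle\Pi,1-\cos(\zeta\cdot J)\rangle$, and define $D_0$ in the same way from $\Pi_0$. As $1-\cos v\ge v^2/3$ on $[-1,1]$,
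\begin{equation}\label{eq:D1}
D(\zeta)\ge D_0(\zeta)\ge\tfrac13\zeta^\top V_0\zeta\qquad\text{if }|\zeta|\le1/(2h)\,.
\end{equation}
The noise gives a second bound. From $(\sin v/v)^2\le1/(1+cv^2)$, we get $|\E e^{\ii\zeta\cdot\Theta_1}|\le(1+c|\zeta|^2/d)^{-1/2}$. Thus, $D(\zeta)\ge c\,\langle\nu,\min(1,|\psi|^4|\zeta|^2/d)\rangle$. By Markov's inequality, the set $\{h^2\le|\psi|^2\le4\Delta/d\}$ has mass at least $d/8$ under $|\psi|^2\nu$. Restricting to this set, and using $\sigma\le d/\Delta$, we find
\begin{equation}\label{eq:D2}
D(\zeta)\ge c\min\big(\sigma,h^2|\zeta|^2\big)\qquad\text{for all }\zeta\in\R^d\,.
\end{equation}

\emph{Symmetrisation.} We use the device of \citet{gotze1979}; see also \citet{bentkus1997}. For $p\le1/20$, we have $\tau\Pi/5\ge p\Pi_0+\Pi/20$. So, $W'$ is a sum $A_1+A_2+A_3$ of independent vectors, where $A_1$ and $A_2$ are compound Poisson with intensities $p\Pi_0$ and $\Pi/20$. Let $Y$ be the difference of two independent copies of $A_1$. We condition on $A_3$, apply the Cauchy--Schwarz inequality in $A_2$, and expand the square. The resulting phase depends on $A_2$ only through $2sY\cdot A_2$, so
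$$|\E\eta(W'+v)|^2\le\E e^{-D(2sY)/20}\,.$$
We claim that $p$ and $\lambda>0$ can be chosen so that $\lambda h^2\le\sigma^{-1/4}$, $p\lambda\ge c\sigma^{1/4}$, and
\begin{equation}\label{eq:claim}
\E e^{-D(2sY)/20}\le C\sigma^{-20}+\E\exp\Big(-\frac\lambda{2d}Y^\top V_0Y\Big)\,.
\end{equation}

If $h^2\ge\sigma^{-7/4}$, take $p=1/20$ and $\lambda=c\sigma^{1/4}$, with $c$ small. Then $h^2|2sY|^2\ge2\sigma^{1/4}Y^\top V_0Y/d$, and the claim follows from \eqref{eq:D2} and $h^2\le2/\sigma$.

If $h^2<\sigma^{-7/4}$, take $p=1/\sigma$ and $\lambda=\sigma^{3/2}$. Each coordinate of $\sqrt\sigma\,Y$ is a centred compound Poisson variable, whose variance and jumps are bounded by absolute constants. Hence, each moment of $\sigma|Y|^2/d$ is bounded by a constant depending only on its order. The event $|2sY|>1/(2h)$ implies $\sigma|Y|^2/d>\sigma^{3/4}/16$, so it has probability at most $C\sigma^{-20}$. Outside this event, \eqref{eq:D1} gives the claim.

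\emph{Conclusion.} Let $\zeta\sim N(0,\lambda V_0/d)$ be independent of $Y$. The last term of \eqref{eq:claim} equals $\E e^{\ii\zeta\cdot Y}=\E e^{-2pD_0(\zeta)}$. Since $\lambda h^2\le\sigma^{-1/4}$, and each moment of $|G|^2/d$ is bounded uniformly in $d$, we have $\Pp(|\zeta|>1/(2h))\le C\sigma^{-20}$. By \eqref{eq:D1}, the remaining part of the expectation is at most
$$\det\Big(I+\frac{4p\lambda}{3d}V_0^2\Big)^{-1/2}\le\Big(1+\frac{p\lambda}{48d}\Big)^{-d/32}\le(1+c\sigma^{1/4})^{-80}\le C\sigma^{-20}\,,$$
as $d\ge2560$. Taking square roots proves \eqref{eq:goal}.
\end{proof}

\section{Technical results}\label{app:tech}
The following facts are standard. For the first, see Chapters 3 and 4 of \citet{last2017}; its last claim follows from the first identity. The second is Esseen's smoothing inequality \citep[Section XVI.3]{feller1971}.

\begin{lemma}\label{lemma:poisson}
Let $\Xi=\sum_j\delta_{x_j}$ be a Poisson process with finite intensity $\nu$. For every bounded complex Borel function $f$,
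$$\E\exp\Big(\sum_jf(x_j)\Big)=\exp\langle\nu,e^f-1\rangle\,.$$
For every measurable $F$ for which either side converges absolutely, the Mecke formula holds:
$$\E\sum_jF(x_j,\Xi)=\int\E F(x,\Xi+\delta_x)\,\nu(\dd x)\,.$$
If $f$ is real and bounded, then under the law with density proportional to $\exp(\sum_jf(x_j))$, the process $\Xi$ is Poisson with intensity $e^f\nu$.
\end{lemma}

\begin{lemma}\label{lemma:esseen}
Let $F$ and $F_0$ be distribution functions on $\R$ with finite means, and with characteristic functions $\chi$ and $\chi_0$. If $F_0$ has a density bounded by $L$, then, for every $S>0$,
$$\sup_r|F(r)-F_0(r)|\le\frac1\pi\int_{-S}^S\frac{|\chi(s)-\chi_0(s)|}{|s|}\,\dd s+\frac{24L}{\pi S}\,.$$
\end{lemma}

\end{document}
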